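# A Kernel Density-Based Regression Estimate with Oracle Tails Throughout the Moderate Deviation Range

Claude

*Autonomous unpublished manuscript*

*Adaptive regression estimates share the limiting distribution of the oracle maximum likelihood estimate, but a limiting distribution does not control rare large errors. In this article, we construct a kernel density-based estimate that is efficient for these errors too. The errors are i.i.d. and independent of the covariates. Their law is unknown, and it must be symmetric only if the intercept is estimated. The standardized projections of the covariates have a bounded moment of some order above two. We prove a finite-sample chi-square type tail bound. For a fixed error law with finite Fisher information $I$, the upper $\delta$-quantile of the standardized squared error is asymptotic to $\chi^2_p(\delta)/(nI)$ whenever $\delta\to0$ and $p+\log(1/\delta)=o(n)$. No estimate has an asymptotically smaller worst-case quantile, even if the shape of the error law is known. Our estimate does not depend on $\delta$, and in fixed dimension it is also asymptotically normal and locally Bahadur efficient. The main device is a bandwidth determined by the observed lack of fit.*

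**Keywords** Adaptive estimation; Bahadur efficiency; Kernel density estimate; Linear regression; Moderate deviations.

**Mathematics Subject Classification** 62J05; 62G20; 60F10.

## 1. Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be a random sample from the model
$$y=x^T\beta+\epsilon, \tag{1.1}$$
where $x\in\mathbb R^p$ is independent of $\epsilon$ and the distribution $F$ of $\epsilon$ is unknown. We treat the two classical settings in which adaptation is possible.

* **Setting I.** $F$ is arbitrary, any intercept is absorbed into $\epsilon$, and $\mu=Ex$.
* **Setting II.** $F$ is symmetric about zero, $x$ may contain a constant, and we put $\mu=0$.

Write $\Sigma=E(x-\mu)(x-\mu)^T$ and $\|u\|_\Sigma^2=u^T\Sigma u$. We assume that $\Sigma$ is nonsingular and that, for some $q>2$ and $L<\infty$,
$$E|u^T(x-\mu)|^q\le L\|u\|_\Sigma^q\qquad\text{for all }u. \tag{1.2}$$
The Fisher information is $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise.

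Adaptive estimation has a long history; see Stone (1975) and Beran (1978) for location and Bickel (1982) for regression. Yao and Zhao (2013) maximize a likelihood built from a kernel estimate of the residual density. Their Theorem 2.1 gives the oracle limit $N(0,\{I(F)\Sigma\}^{-1})$ for fixed $p$, bounded covariates, and a symmetric density with three moments and four bounded derivatives. Linton and Xiao (2001) studied second-order terms, and Feng et al. (2024) found the best convex loss. These results describe errors of order $n^{-1/2}$.

Efficiency for larger errors goes back to Bahadur (1960); see also Kallenberg (1983) and Puhalskii and Spokoiny (1998). For unknown error laws, the available high-confidence bounds are mostly sharp only up to constant factors. Examples are the variance-based regression bounds in Lugosi and Mendelson (2019) and El Hanchi et al. (2024), and the location bounds under shape constraints of Wang and Gao (2026).

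The closest work is Gupta et al. (2023). For the center of a symmetric law on the line with finite variance, they obtained a sub-Gaussian bound whose leading constant is given by a smoothed Fisher information. Their estimate is tuned to a prescribed failure probability. Such tuning cannot always be removed, as Devroye et al. (2016) showed for mean estimation.

In this article, we obtain the sharp constant in regression, in growing dimension, with one estimate for the whole range of confidence levels. In either setting, and under (1.2), we prove the following.

1. The estimate obeys the Chernoff bound of the $\chi^2_p$ law up to a factor 5 and a slight inflation of the threshold, with a smoothed Fisher information as precision. This holds for thresholds between $p$ and a small multiple of $n$. The errors need no density and no moments.
2. If $F$ is fixed, $I(F)<\infty$, $\delta\to0$ and $p+\log(1/\delta)=o(n)$, its upper $\delta$-quantile is asymptotically minimax, including the constant. This remains so against estimates that know the shape of $F$.
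3. In a fixed model with $I(F)<\infty$, it has the oracle normal limit, and it has the tail exponents of that limit at every scale between $n^{-1/2}$ and $o(1)$.

Section 2 defines the estimate and states the theorems. Section 3 gives examples and Sec. 4 concludes. The Appendix contains the proofs.

## 2. Kernel Density Based Estimate with a Lack-of-Fit Bandwidth

### 2.1. *The Estimation Method*

Let $n\ge2$. In Setting I, let $Q$ be the empirical distribution of the data. In Setting II, let it be that of the $2n$ points $\pm(x_i,y_i)$.

**Step 1: initial estimate and bandwidth.** Measure the dependence between covariates and residuals by
$$\rho_Q(b)=\sup_{u,s,t}\left|\operatorname{cov}_Q\left(1\{u^Tx\le s\},\,1\{y-x^Tb\le t\}\right)\right|. \tag{2.1}$$
This function takes finitely many values. Let $\tilde\beta$ minimize it, in the spirit of Manski (1983), and put $\hat\rho=\rho_Q(\tilde\beta)+1/n$. The bandwidth is
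$$\hat h=\max\{h\in\mathcal H:h\le\hat\rho^{1/200}\},\qquad \mathcal H=\{2^{-2^j}:j\in\mathbb Z\}. \tag{2.2}$$
Thus $\hat\rho^{1/100}<\hat h\le\hat\rho^{1/200}$.

**Step 2: kernel score.** Let $K_h$ be the $N(0,h^2)$ density. For a distribution $G$ with smoothed density $g=K_h*G$, define
$$\psi_{G,h}=-\frac{g'g}{\max(g,h^9)^2},\qquad \phi_{G,h}=K_h*\psi_{G,h},\qquad J_h(G)=-\int\psi_{G,h}\,g'. \tag{2.3}$$
The function $\psi_{G,h}$ is the score of $g$, damped where $g$ is very small. Smoothed and trimmed scores of this kind go back to Stone (1975). Let $\hat F$ be the $Q$-distribution of $\tilde\epsilon=y-x^T\tilde\beta$, and set $\hat\varphi=\phi_{\hat F,\hat h}/J_{\hat h}(\hat F)$.

**Step 3: scoring step.** For $u\in\mathbb R^p$, let $\hat w_u$ be $u^Tx$ clipped at its $Q$-quantiles of orders $\hat h^2/4$ and $1-\hat h^2/4$. Clipping direction by direction follows Lugosi and Mendelson (2021). With $0/0=0$, put
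$$\Gamma(v)=\sup_{u\ne0}\frac{|\operatorname{cov}_Q(\hat w_u,\ \hat\varphi(\tilde\epsilon)-\hat w_v)|}{\operatorname{sd}_Q(\hat w_u)}. \tag{2.4}$$
Choose $\hat v$ with $\Gamma(\hat v)\le\inf\Gamma+1/n$. The estimate is
$$\hat\beta=\tilde\beta+\hat v. \tag{2.5}$$
Any measurable choices of $\tilde\beta$ and $\hat v$ may be used. Without clipping, (2.4) is minimized by the least squares regression of $\hat\varphi(\tilde\epsilon)$ on $x$. Hence (2.5) is a robust Fisher scoring step for a kernel likelihood.

### 2.2. *Finite-Sample and Asymptotic Results*

Define the smoothed information $I_\lambda(F)=\inf_{0<h\le\lambda}J_h(F)$. By Lemma A.1, it increases to $I(F)$ as $\lambda\downarrow0$, for every $F$. For $z\ge p$, let
$$T_p(z)=\tfrac12\{z-p-p\log(z/p)\},$$
so that $e^{-T_p(z)}$ is the Chernoff bound for $\Pr(\chi_p^2>z)$. Conditions C1–C3 in the Appendix consist of Setting I or II, the bound (1.2), and the choice of a length $S$ such that some interval of that length has $F$-probability at least $1/2$.

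**Theorem 2.1.** *Under C1–C3, there is $c>0$, depending only on $(q,L,S)$, such that for all $n$, $p$ and $z$ with $p\le z\le cn$,*
$$\Pr\left\{nI_\lambda(F)\,\|\hat\beta-\beta\|_\Sigma^2>(1+\lambda)z\right\}\le5e^{-T_p(z)}, \tag{2.6}$$
*where $\lambda=(z/n)^\kappa$ and $\kappa=(1-2/q)/9600$.*

**Theorem 2.2.** *Assume C1–C3. Let $p$, $F$ and the law of $x$ be fixed, with $I(F)<\infty$, and put $V=I(F)\Sigma$.*

(i) *$\sqrt n(\hat\beta-\beta)\xrightarrow{d}N(0,V^{-1})$.*

(ii) *If $a_n\to0$ and $na_n^2\to\infty$, then $(\hat\beta-\beta)/a_n$ satisfies the large deviation principle with speed $na_n^2$ and rate function $u^TVu/2$.*

(iii) *The estimate is locally Bahadur efficient:*
$$\lim_{a\downarrow0}\ \limsup_{n\to\infty}\left|\frac{\log\Pr(\|\hat\beta-\beta\|_\Sigma>a)}{na^2}+\frac{I(F)}2\right|=0.$$

**Remark 2.1.** The reason for (2.2) is as follows. At failure probability $e^{-nr^2}$, we must handle samples whose empirical distribution is at distance of order $r$ from the truth. A kernel score is reliable on all such samples when its bandwidth is large relative to $r$, but the estimate is not told $r$. If $\hat\rho\ge r^2$, the bandwidth (2.2) is large enough. If $\hat\rho<r^2$, the kernel score may be poor. In that case, however, the residuals are almost exactly independent of the covariates under $Q$. The initial estimate then nearly solves every smooth score equation, including an efficient one, and Step 3 hardly moves it.

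**Remark 2.2.** The assumptions of Yao and Zhao (2013) on the model imply those of Theorem 2.2, and part (i) is the conclusion of their theorem. Estimates satisfying (i) alone are known from Bickel (1982). Some change to the estimate of Yao and Zhao is necessary. Adding $n^{-1/2}$ to their initial intercept preserves root-$n$ consistency and adds exactly $n^{-1/2}$ to the intercept of their maximizer. Their theorem therefore cannot hold as stated for an intercept. We avoid this by reflecting the data in Setting II.

**Remark 2.3.** If $F$ has finite variance, Lemma A.1 gives $I_\lambda(F)\ge I(K_\lambda*F)-C\lambda$, with $C$ depending on the variance. For $x\equiv1$, (2.6) is then a bound of the type proved by Gupta et al. (2023), now valid for one estimate at all levels $1\le z\le cn$. Their remainder exponent is much better than our $\kappa$, which we have not tried to optimize.

**Remark 2.4.** A restriction of the form $z\le cn$ is unavoidable. A binary covariate is constant over the whole sample with probability $e^{-O(n)}$, and its slope is then not identified.

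### 2.3. *Optimality*

For an estimate $b$, let $\mathcal R_\delta(b)$ be the worst-case upper $\delta$-quantile of its loss:
$$\mathcal R_\delta(b)=\sup\ \inf\{s:\Pr(\|b-\beta\|_\Sigma^2>s)\le\delta\}.$$
The supremum is over $\beta\in\mathbb R^p$. In Setting I it is also over the intercept, that is, over translations of $F$. Let $\chi_p^2(\delta)$ be the upper $\delta$-quantile of the $\chi^2_p$ law.

**Theorem 2.3.** *Fix $F$ with $I(F)<\infty$. Let $p$, $\delta$ and the law of $x$ depend on $n$, and let C1–C3 hold with fixed $q$ and $L$. If $\delta\to0$ and $p+\log(1/\delta)=o(n)$, then*
$$\mathcal R_\delta(\hat\beta)\sim\inf_b\mathcal R_\delta(b)\sim\frac{\chi_p^2(\delta)}{nI(F)}.$$
*The infimum is over all estimates, which may depend on $F$, $\delta$ and the law of $x$.*

No relation between $p$ and $\log(1/\delta)$ is required.

## 3. Examples

Consider the slope in the design used by Yao and Zhao (2013), where $x\sim U(0,1)$ and $\Sigma=1/12$. Let $a_n\to0$ and $na_n^2\to\infty$, and write $\pi_n=\Pr(|\hat\beta-\beta|>a_n)$. The following are consequences of Theorems 2.1 and 2.2.

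**Case 1.** For $N(0,1)$ errors, $\log\pi_n\sim-na_n^2/24$.

**Case 2.** For $t_3/\sqrt3$ errors, $I(F)=2$ and $\log\pi_n\sim-na_n^2/12$. For least squares, one large error already makes the corresponding probability at least a constant times $(na_n)^{-3}$.

**Case 3.** For standard Cauchy errors, $I(F)=1/2$ and $\log\pi_n\sim-na_n^2/48$.

**Case 4.** For uniform errors, $I(F)=\infty$ and $(na_n^2)^{-1}\log\pi_n\to-\infty$.

## 4. Summary

In Settings I and II, under (1.2) and for a fixed error law with finite information, not knowing that law has no first-order cost in quantile risk when $\delta\to0$ and $p+\log(1/\delta)=o(n)$. One kernel density-based estimate serves this whole range, because its bandwidth responds to the lack of fit.

The results are theoretical. The remainder in (2.6) decays slowly, and we do not give a polynomial-time algorithm for (2.1) or (2.4) when $p$ grows. Better remainders and fast algorithms are left for future work.

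## Appendix: Proofs

We use the following conditions.

**C1.** The observations are i.i.d. from (1.1), $x$ and $\epsilon$ are independent, and Setting I or Setting II holds.

**C2.** $\Sigma$ is nonsingular and (1.2) holds with $q>2$.

**C3.** Some interval of length $S$ has $F$-probability at least $1/2$.

Every $F$ satisfies C3 for some $S$. Below, $c$ and $C$ are positive constants depending only on $(q,L,S)$, unless stated otherwise.

The construction is equivariant under nonsingular linear maps of $x$. In Setting I it is also unaffected by translations of $x$. We may therefore take $\mu=0$ and $\Sigma$ equal to the identity matrix $\mathrm{Id}$.

Let $P$ be the law of $(x,y)$ in Setting I, and that of $(x,y)$ multiplied by an independent random sign in Setting II. In both cases, under $P$, the vector $x$ is centered and isotropic, satisfies (1.2), and is independent of $\epsilon=y-x^T\beta\sim F$. We write $Pg$ and $Qg$ for integrals.

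### A.1 Proof of Theorem 2.1

Put
$$r=\sqrt{z/n},\qquad \eta=\lambda^{12}=r^{(1-2/q)/400},\qquad A=3r^{-1/50},\qquad B=r^{-3/10}.$$
Since $z\le cn$, we may assume that $r$ is as small as needed. The set $\mathcal H_r=\mathcal H\cap(r^{1/50},r^{1/400}]$ has three elements. For $h\in\mathcal H_r$, let
$$\varphi_h=\{\phi_{F,h}-E\phi_{F,h}(\epsilon)\}/J_h(F).$$
Lemma A.1 below gives
$$E\varphi_h(\epsilon)=0,\qquad E\varphi_h'(\epsilon)=1,\qquad E\varphi_h(\epsilon)^2\le1/J_h(F)\le C, \tag{A.1}$$
$$A\left(\|\varphi_h\|_\infty+\|\varphi_h'\|_1+\|\varphi_h'\|_\infty+\|\varphi_h''\|_\infty\right)\le Cr^{-14/50}\le B/4. \tag{A.2}$$

Let $w_u^\circ(x)$ be $u^Tx$ clipped to $[-A\|u\|,A\|u\|]$, and define
$$Z_h(u)=Q\{w_u^\circ\varphi_h(\epsilon)\}=\frac1n\sum_{i=1}^nw_u^\circ(x_i)\varphi_h(\epsilon_i).$$
In Setting II the second equality holds because both factors are odd. The map $Z_h$ is odd and homogeneous of degree one.

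Lemmas A.2–A.4 provide an event $\mathcal E$, with $\Pr(\mathcal E)\ge1-e^{-z}$, on which
$$\min_{h\in\mathcal H_r}\ \sup_{\|u\|=1}|u^T(\hat\beta-\beta)-Z_h(u)|\le Cr\lambda^4. \tag{A.3}$$
We first deduce the theorem from (A.3) by Gaussian mixing, as in Hsu et al. (2012).

Let $J=I_\lambda(F)$. Then $J\le\lambda^{-2}$, and $J\le J_h(F)$ for $h\in\mathcal H_r$ because $h\le\lambda$. Put
$$z'=(1+\lambda)z,\qquad \zeta=\sqrt{nJ}(\hat\beta-\beta),\qquad Y_h(\theta)=\sqrt{nJ}Z_h(\theta).$$
For $\|\theta\|^2\le4z'$, the variable $Y_h(\theta)$ is a sum of independent centered terms. Each is bounded by $3rB/\lambda\le r^{1/2}$, and the total variance is at most $\|\theta\|^2$. Hence $Ee^{Y_h(\theta)}\le\exp\{(1+r^{1/2})\|\theta\|^2/2\}$.

Let $\pi=N(0,(z'/p-1)\mathrm{Id})$ and
$$M_h=\int_{\|\theta\|^2\le4z'}e^{Y_h(\theta)-\|\theta\|^2/2}\,\pi(d\theta).$$
Then $EM_h\le e^{C\lambda^3z}$. On $\mathcal E$, (A.3) shows that for some $h\in\mathcal H_r$,
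$$M_h\ge e^{-C\lambda^3z}\int_{\|\theta\|^2\le4z'}e^{\theta^T\zeta-\|\theta\|^2/2}\,\pi(d\theta).$$
By symmetry, the last integral is an increasing function of $\|\zeta\|$. When $\|\zeta\|^2=z'$, the integral over all of $\mathbb R^p$ equals $e^{T_p(z')}$. The normalized integrand is then the law $N(s\zeta,s\,\mathrm{Id})$ with $s=1-p/z'$, whose second moment is $sz'\le z'$. By Markov's inequality, the ball carries at least $3/4$ of its mass.

Applying Markov's inequality to the three variables $M_h$ gives
$$\Pr(\|\zeta\|^2>z')\le e^{-z}+4\exp\{-T_p(z')+C\lambda^3z\}.$$
Finally, $T_p(z)\le z/2$, and for $0<\lambda\le1$,
$$T_p((1+\lambda)z)-T_p(z)\ge\tfrac z2\{\lambda-\log(1+\lambda)\}\ge\lambda^2z/8. \tag{A.4}$$
This proves (2.6) for small $\lambda$. It remains to prove the lemmas.

**Lemma A.1.** *Let $G$ be any distribution, $0<h<1$, $g=K_h*G$ and $\phi=\phi_{G,h}$.*

(i) *$\|\phi'\|_1\le h^{-11}$, and $\|\phi\|_\infty$, $\|\phi'\|_\infty$, $\|\phi''\|_\infty$ are at most $h^{-13}$.*

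(ii) *$\int\phi^2dG\le\int\phi'dG=J_h(G)\le\min\{I(G),h^{-2}\}$.*

(iii) *If $G$ gives mass at least $1/4$ to an interval of length $S+2$ and $h\le c$, then $J_h(G)\ge c$.*

(iv) *If $\tilde g=K_h*\tilde G$ satisfies $\|\tilde g-g\|_\infty\le dh^{-2}$ and $\|\tilde g'-g'\|_\infty\le dh^{-3}$, then*
$$\|\phi_{\tilde G,h}'-\phi'\|_1+|J_h(\tilde G)-J_h(G)|\le Cdh^{-23}.$$

(v) *$J_h(G)\to I(G)$ as $h\to0$. If $G$ has variance $\sigma^2<\infty$, then $J_h(G)\ge I(g)-h\sqrt{3(\sigma^2+3)}$.*

*Proof.* Write $\psi_{G,h}=-g'\chi(g)$, where $\chi(s)=s/\max(s,h^9)^2$. The function $\chi$ is $h^{-18}$-Lipschitz, and $\chi(s)\le\min(h^{-9},h^{-18}s,1/s)$. Also $\|g'\|_1\le h^{-1}$ and $\|g'\|_\infty\le h^{-2}$.

(i) We have $\|\psi_{G,h}\|_1\le h^{-10}$. Apply Young's inequality, placing the derivatives on $K_h$.

(ii) Fubini's theorem gives $\int\phi'dG=J_h(G)$. Jensen's inequality gives
$$\int\phi^2dG\le\int g'^2\chi(g)^2g\le\int g'^2\chi(g)=J_h(G)\le I(g).$$
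Convolution does not increase information, so $I(g)\le\min\{I(G),h^{-2}\}$.

(iii) The density $g$ gives mass at least $1/8$ to an interval of length $S+4$, so $\max g\ge1/(8S+32)$. By Cauchy–Schwarz,
$$\max g-h^9\le\int_{g>h^9}|g'|\le J_h(G)^{1/2}.$$

(iv) We have
$$\|\psi_{\tilde G,h}-\psi_{G,h}\|_1\le h^{-18}\|\tilde g'-g'\|_\infty+h^{-18}\|g'\|_1\|\tilde g-g\|_\infty\le2dh^{-21}.$$
Both bounds now follow from (2.3).

(v) For $k\in C_c^1$, integration by parts and Cauchy–Schwarz give
$$\left\{\int k'(g-h^9)_+\right\}^2\le J_h(G)\int k^2g.$$
Let $h\to0$ and use the formula $I(G)=\sup_k(\int k'dG)^2/\int k^2dG$ (Huber and Ronchetti, 2009, Theorem 4.2). This gives $\liminf J_h(G)\ge I(G)$, and (ii) gives the reverse bound.

For the last claim, the score of $g$ is a conditional expectation of a $N(0,h^{-2})$ variable, so its fourth moment is at most $3h^{-4}$. Chebyshev's inequality at distance $h^{-3}$ from the mean gives $\int_{g\le h^9}g\le(\sigma^2+3)h^6$. Apply Cauchy–Schwarz to $I(g)-J_h(G)\le\int_{g\le h^9}g'^2/g$. □

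We next recall an empirical process inequality. Let $\mathcal G$ be a pointwise measurable class with $|g|\le b$ and $Pg^2\le s^2\le b^2$. Suppose that, for every probability measure and every $0<\varepsilon\le1$, its $L^2$ covering number at radius $\varepsilon b$ is at most $(e/\varepsilon)^d$, where $d\ge1$. Then, with probability at least $1-e^{-t}$,
$$\sup_{g\in\mathcal G}|(Q-P)g|\le C(s\sqrt\ell+b\ell),\qquad \ell=\frac{d\log(eb/s)+t}{n}. \tag{A.5}$$
This combines Corollary 5.1 of Chernozhukov et al. (2014) with Talagrand's inequality (Bousquet, 2002). In Setting II, apply those results to $\{g(x,y)+g(-x,-y)\}/2$, which obeys the same three bounds.

Let $D=\sup|Q(H)-P(H)|$, where $H$ ranges over intersections of two closed half-spaces of $\mathbb R^{p+1}$. Let $\mathcal W$ be the set of pairs $(u,w)$ such that $\|u\|=1$, $w$ is $u^Tx$ clipped to a subinterval of $[-A,A]$, and
$$\|w-u^Tx\|_{L^2(P)}\le C_0\eta.$$
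Here $C_0$ is a sufficiently large constant. By (1.2), $(u,w_u^\circ)\in\mathcal W$ for all unit $u$. Write $\bar w=w-Pw$ and $m=\lceil1/\eta\rceil$.

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-e^{-z}$ on which*
$$D+\hat\rho+\|\tilde\beta-\beta\|\le C_1r, \tag{A.6}$$
*and on which the following hold for all $h\in\mathcal H_r$, $(u,w)\in\mathcal W$, $\|\Delta\|\le C_1r$, and unit vectors $u_1,\dots,u_m$ with average $\bar u$:*
$$|(Q-P)\{\bar w\varphi_h(\epsilon-x^T\Delta)\}-Z_h(u)|\le Cr\lambda^4, \tag{A.7}$$
$$\Big|\frac1m\sum_{j=1}^mZ_h(u_j)-Z_h(\bar u)\Big|\le Cr\lambda^4, \tag{A.8}$$
$$|Z_h(u)|\le Cr\sqrt{\log(1/r)}. \tag{A.9}$$

*Proof.* We apply (A.5) ten times with $t=z+3$: once for $D$, and three times for each $h$. The total failure probability is below $e^{-z}$.

The sets defining $D$ have VC dimension $O(p)$, so $D\le Cr$. Define $\rho_P$ as in (2.1). Then $|\rho_Q-\rho_P|\le3D$ and $\rho_P(\beta)=0$. It follows that $\hat\rho\le3D+1/n$ and $\rho_P(\tilde\beta)\le6D$.

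Let $b=\beta+au$, with $a>0$ and $\|u\|=1$, and put $\xi=u^Tx$. By Hölder's inequality and (1.2), $P\xi_+=P\xi_-\ge c$. The Paley–Zygmund inequality then gives $c_1>0$ such that $\{\xi\ge c_1\}$ and $\{\xi\le-c_1\}$ both have probability at least $c_1$. Conditioning on either event changes $P(\epsilon-a\xi\le t)$ by at most $\rho_P(b)/c_1$. Therefore
$$2\rho_P(b)/c_1\ge\sup_t\{F(t+c_1a)-F(t-c_1a)\}\ge c\min(a,1),$$
where the last step subdivides the interval in C3. This proves (A.6).

Clipped linear functions form a VC-subgraph class of dimension $O(p)$. So do the images of $\epsilon-x^T\Delta$ under a fixed monotone function, and $\varphi_h$ is a difference of two monotone functions controlled by (A.2). The usual covering bounds for such classes and for their sums and products (van der Vaart and Wellner, 1996, Secs. 2.6 and 2.10) allow us to use (A.5) with $b=B$ and the following values.

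| Functions | $d$ | $s$ |
|---|---|---|
| $\bar w\varphi_h(\epsilon-x^T\Delta)-w_u^\circ\varphi_h(\epsilon)$ | $Cp$ | $C\eta$ |
| $(m^{-1}\sum_jw^\circ_{u_j}-w^\circ_{\bar u})\varphi_h(\epsilon)$ | $Cmp$ | $C\eta$ |
| $w_u^\circ\varphi_h(\epsilon)$ | $Cp$ | $C$ |

In the first row, removing $\Delta$ costs at most $CBr\le\eta$ in $L^2(P)$. Independence and (A.1) then bound the norm of $(\bar w-w_u^\circ)\varphi_h(\epsilon)$ by $C\eta$. In the second row, the linear parts cancel and only the clipping errors remain.

Since $p\le z$, the three resulting bounds are at most $Cr\sqrt{\log(1/r)}$ times $\eta$, $\sqrt\eta$ and $1$, respectively. As $\sqrt\eta=\lambda^6$, they imply (A.7)–(A.9). □

Clipping makes $Z_h$ nonlinear. The next lemma restores linearity with no loss depending on $p$. It uses Maurey's sampling argument and is related to Kalton's (1978) theorem on quasi-linear functionals.

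**Lemma A.3.** *On $\mathcal E$, for each $h\in\mathcal H_r$ there is $v_h\in\mathbb R^p$ such that*
$$\sup_{\|u\|=1}|Z_h(u)-u^Tv_h|\le Cr\lambda^4,\qquad \|v_h\|\le Cr\sqrt{\log(1/r)}.$$

*Proof.* For $a$ in the unit ball, let $Z^*(a)$ be the supremum of $\int Z_h\,d\nu$ over finitely supported probability measures $\nu$ on the unit sphere with mean $a$. This function is bounded and concave, so it has a supergradient $v_h$ at zero. Thus $Z_h(u)\le Z^*(0)+u^Tv_h$ for unit $u$. Since $Z_h$ is odd, $|Z_h(u)-u^Tv_h|\le Z^*(0)$.

Let $\nu$ have mean zero. Keeping the data fixed, draw $u_1,\dots,u_m$ independently from $\nu$. Then $E_\nu\|\bar u\|\le m^{-1/2}$. By (A.8), (A.9) and homogeneity,
$$\int Z_h\,d\nu\le Cr\lambda^4+Cr\sqrt{\log(1/r)/m}\le Cr\lambda^4.$$
This bounds $Z^*(0)$. The bound on $\|v_h\|$ follows from (A.9). □

**Lemma A.4.** *The expansion (A.3) holds on $\mathcal E$.*

*Proof.* Put $\Delta=\tilde\beta-\beta$, so that $\tilde\epsilon=\epsilon-x^T\Delta$. For absolutely continuous $k_1,k_2$ with integrable derivatives, Hoeffding's covariance identity and (2.1) give
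$$|\operatorname{cov}_Q(k_1(u^Tx),k_2(\tilde\epsilon))|\le\|k_1'\|_1\|k_2'\|_1\,\hat\rho. \tag{A.10}$$

*The score equation.* Let $(u,w)\in\mathcal W$ and $h\in\mathcal H_r$. By (A.2) and (A.6),
$$|Q\bar w|\,|Q\varphi_h(\tilde\epsilon)|\le2AD\left(\|\varphi_h'\|_1D+\|\varphi_h'\|_\infty\|\Delta\|\right)\le CBr^2.$$
Taylor's formula and (A.1) give
$$P\{\bar w\varphi_h(\epsilon-x^T\Delta)\}=-P(\bar wx^T\Delta)+O(Br^2)=-u^T\Delta+O(r\eta).$$
Combining these with (A.7) and Lemma A.3, we obtain, uniformly,
$$\operatorname{cov}_Q(w,\varphi_h(\tilde\epsilon))=u^T(v_h-\Delta)+O(r\lambda^4). \tag{A.11}$$

*The clipped covariates.* Let $h\in\mathcal H_r$, $\|u\|=1$ and $\xi=u^Tx$. Let $w$ be $\xi$ clipped at its $Q$-quantiles $s_-\le s_+$ of orders $h^2/4$ and $1-h^2/4$. Since $D\le h^2/8$, Chebyshev's inequality gives $-3/h\le s_-\le2$ and $-2\le s_+\le3/h$. Moreover,
$$P(\xi\notin[s_-,s_+])\le h^2,\qquad |w-\xi|\le(|\xi|+2)1\{\xi\notin[s_-,s_+]\}.$$
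By Hölder's inequality, $\|w-\xi\|_{L^2(P)}\le Ch^{1-2/q}\le C_0\eta$. Hence $(u,w)\in\mathcal W$.

For two pairs in $\mathcal W$, Hoeffding's identity bounds the difference between their covariances under $Q$ and under $P$ by $12A^2D\le\eta$. Therefore
$$\operatorname{cov}_Q(w_1,w_2)=u_1^Tu_2+O(\eta),\qquad (u_1,w_1),(u_2,w_2)\in\mathcal W. \tag{A.12}$$

*Lower bound on the estimated information.* The Kolmogorov distance between $\hat F$ and the $P$-law of $\epsilon-x^T\Delta$ is at most $D$. So $\hat F$ gives mass at least $1/4$ to an interval of length $S+2$. Also $\hat\rho\le r^{1/2}$, whence $\hat h\le r^{1/400}$. Lemma A.1(iii) gives $J_{\hat h}(\hat F)\ge c$.

*Case 1: $\hat\rho\ge r^2$.* By (2.2), $h=\hat h$ belongs to $\mathcal H_r$. Comparing both $\hat F$ and $F$ with the law of $\epsilon-x^T\Delta$ gives, for $j=0,1$,
$$\|K_h^{(j)}*(\hat F-F)\|_\infty\le D\|K_h^{(j+1)}\|_1+\|\Delta\|\,\|K_h^{(j+1)}\|_\infty\le Crh^{-j-2}.$$
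By Lemma A.1(i), (iii) and (iv), $\|\hat\varphi'-\varphi_h'\|_1\le Crh^{-34}$. By (A.10), replacing $\varphi_h$ with $\hat\varphi$ in (A.11) costs at most $CAr^2h^{-34}\le Cr^{13/10}$.

Put $v_*=v_h-\Delta$. Using (A.12) and the positive homogeneity of $v\mapsto\hat w_v$, we get for all unit $u$ and all $v$,
$$\operatorname{cov}_Q(\hat w_u,\hat\varphi(\tilde\epsilon)-\hat w_v)=u^T(v_*-v)+O(r\lambda^4+\eta\|v\|).$$
Also $1/2\le\operatorname{sd}_Q(\hat w_u)\le2$ and $\eta\|v_*\|\le Cr\lambda^4$. Thus $\Gamma(v_*)\le Cr\lambda^4$. Since $1/n\le r^2$, the same bound holds for $\Gamma(\hat v)$. Taking $u$ parallel to $v_*-\hat v$ yields
$$\|v_*-\hat v\|\le Cr\lambda^4+C\eta\|v_*-\hat v\|.$$
Hence $\|\hat\beta-\beta-v_h\|=\|\hat v-v_*\|\le Cr\lambda^4$.

*Case 2: $\hat\rho<r^2$.* Let $h$ be the largest element of $\mathcal H_r$, so that $\hat h\le h$. Apply (A.10) and (A.11) with $w=w_u^\circ$. This gives
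$$\|v_h-\Delta\|\le Br^2+Cr\lambda^4.$$

It remains to show that $\hat v$ is negligible. Under $Q$, the variable $\hat w_u$ has mass at least $\hat h^2/4$ at each end of its range. That range therefore has length at most $3\operatorname{sd}_Q(\hat w_u)/\hat h$. By (A.10) and Lemma A.1(i),
$$\Gamma(0)\le C\hat h^{-12}\hat\rho\le C\hat\rho^{\,0.88}\le Cr^{3/2}.$$
The variable clipped at level $h$ is a 1-Lipschitz function of the variable clipped at level $\hat h$. So (A.12) gives $\operatorname{sd}_Q(\hat w_v)\ge\|v\|/2$ for every $v$. If $\hat v\ne0$, taking $u=\hat v$ in (2.4) shows that
$$\|\hat v\|/2\le\Gamma(\hat v)+\Gamma(0)\le2\Gamma(0)+1/n\le Cr^{3/2}.$$
Again $\|\hat\beta-\beta-v_h\|\le Cr\lambda^4$.

In both cases, Lemma A.3 gives (A.3). □

### A.2 Proof of Theorem 2.2

Let $\psi=-f'/f$ and $I=I(F)$. Integration by parts gives $E(\varphi_h\psi)=E\varphi_h'=1$. By (A.1) and Lemma A.1(v),
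$$E(\varphi_h-\psi/I)^2\le1/J_h(F)-1/I\to0\qquad(h\to0). \tag{A.13}$$
For part (i), put $a_n=n^{-1/2}$. In parts (i) and (ii), apply (A.3) with $r=a_n\log(1/a_n)$. Then $r\lambda^4=o(a_n)$, and the exceptional probability is at most $\exp\{-na_n^2\log^2(1/a_n)\}$.

Let $\mathbf Z_h$ be the vector of values of $Z_h$ at the coordinate vectors. It is an average of i.i.d. centered vectors whose coordinates are bounded by $B=o(1/a_n)$. By (A.13) and $A\to\infty$, these summands converge in $L^2$ to $x\psi(\epsilon)/I$, uniformly over $h\in\mathcal H_r$. Hence
$$\sqrt n(\hat\beta-\beta)=\frac1{I\sqrt n}\sum_{i=1}^nx_i\psi(\epsilon_i)+o_p(1),$$
which proves (i).

For (ii), a Taylor expansion gives, for each fixed $u$,
$$(na_n^2)^{-1}\log E\exp(na_nu^T\mathbf Z_h)\to\|u\|^2/(2I).$$
By the Gärtner–Ellis theorem, $\mathbf Z_h/a_n$ satisfies the stated principle. For $h,h'\in\mathcal H_r$, the summands of $\mathbf Z_h-\mathbf Z_{h'}$ have variance $o(1)$ and size $o(1/a_n)$. Bernstein's inequality therefore gives, for every $\alpha>0$,
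$$(na_n^2)^{-1}\log\Pr(\|\mathbf Z_h-\mathbf Z_{h'}\|>\alpha a_n)\to-\infty.$$
With (A.3), this shows that $(\hat\beta-\beta)/a_n$ is exponentially equivalent to $\mathbf Z_h/a_n$, where $h=\max\mathcal H_r$. Part (ii) follows (Dembo and Zeitouni, 1998, Theorems 2.3.6 and 4.2.13).

If (iii) failed, there would be $a_k\to0$ and increasing $n_k$, with $n_ka_k^2\to\infty$, along which the absolute value in (iii) stays away from zero. This contradicts (ii), because $\hat\beta$ does not depend on the sequence $a_n$. □

### A.3 Proof of Theorem 2.3

Put $t=\log(1/\delta)$, and let $z_\delta\ge p$ solve $T_p(z_\delta)=t$. Then $2t\le z_\delta\le C(p+t)=o(n)$. By passing to subsequences, we may assume that $z_\delta/p\to k_0\in[1,\infty]$. If $k_0<\infty$, then $p\to\infty$. If $k_0=\infty$, then $z_\delta\sim2t$.

We have $\chi_p^2(\delta)\sim z_\delta$. The upper bound is Chernoff's. The lower bound follows from the law of large numbers if $k_0=1$, from Cramér's theorem if $1<k_0<\infty$, and from $\chi_p^2(\delta)\ge\chi_1^2(\delta)\sim2t$ if $k_0=\infty$.

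Fix $\alpha\in(0,1)$ and apply Theorem 2.1 with $z=(1+\alpha)z_\delta$. By (A.4), eventually $5e^{-T_p(z)}\le\delta$. Since $I_\lambda(F)\to I(F)$ and $\alpha$ is arbitrary,
$$\mathcal R_\delta(\hat\beta)\le(1+o(1))\frac{z_\delta}{nI(F)}.$$

For the lower bound, use the submodel $y=(x-\mu)^T\beta+\epsilon$ with $F$ known. After a change of coordinates and scale, we have $\mu=0$, $Exx^T=\mathrm{Id}$ and $I(F)=1$. Let $b$ be any estimate and put $W=\sqrt n(b-\beta)$. If $\Pr(\|W\|\ge R)>\delta$ for some $\beta$, then $n\mathcal R_\delta(b)\ge R^2$.

*Case 1: $k_0=\infty$.* Let $R^2=2(1-\alpha)t$, and consider $\beta_\pm=\pm Ru/\sqrt n$ for a unit vector $u$. Given $x$, the two response densities are $f_\pm=f(\cdot\mp a)$, where $a=Ru^Tx/\sqrt n$.

Put $\ell=\log(f_+/f_-)$ and $d_a=(\sqrt{f_+}-\sqrt{f_-})^2$. Then $\int d_a\le a^2$, and $d_a/a^2\to\psi^2f$ in $L^1$ as $a\to0$. With products involving $\sqrt{f_+f_-}=0$ read as zero, we have the elementary inequalities
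$$\sqrt{f_+f_-}\,\ell^2\le4d_a,\qquad \left|\sqrt{f_+f_-}\,\ell-(f_+-f_-)\right|\le Cd_a\min(1,|\ell|).$$
Since $\ell\to0$ on $\{f>0\}$, the integral $\int\sqrt{f_+f_-}\,\ell$ is $o(a^2)$ as $a\to0$. It is also $O(a^2)$ for all $a$. By (1.2), its expectation over $x$ is $o(R^2/n)$.

The affinity $\mathcal A=E\int\sqrt{f_+f_-}$ is at least $1-R^2/(2n)$. Let $E_*$ refer to i.i.d. sampling from the normalized geometric mean of the two laws. The bounds above give $E_*|\sum_i\ell_i|\le o(R^2)+O(R)=o(R^2)$. By Jensen's inequality, the overlap of the two sample distributions is
$$\mathcal A^nE_*e^{-|\sum_i\ell_i|/2}\ge e^{-(1+o(1))R^2/2}>2\delta.$$
The events $\{\sqrt n\|b-\beta_\pm\|<R\}$ are disjoint, so one of the two error probabilities exceeds $\delta$. Now let $\alpha\downarrow0$.

*Case 2: $k_0<\infty$.* We apply the integration by parts behind the van Trees inequality (Gill and Levit, 1995) in a tilted model, and then change measure. The plan resembles the sphere-packing argument of information theory.

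Take $k=1$ if $k_0=1$, and any $k\in(1,k_0)$ otherwise. Set
$$\omega=k-1,\qquad s=\omega/k,\qquad R^2=(1-\alpha)kp,\qquad \tau=(p/n)^{1/4}.$$
Choose a smooth bounded function $\phi$ with bounded derivative such that $E\phi(\epsilon)=0$, $E\phi(\epsilon)^2=1$ and $\|\phi-\psi\|_{L^2(F)}\le\alpha/(6k)$.

Define a law $\tilde{\mathbb P}$ as follows. Draw $\beta\sim N(0,\mathrm{Id})$, $\theta\sim N(0,\omega\,\mathrm{Id})$ and the covariates independently. Given these, let the $\epsilon_i$ be independent with densities $f(1+a_i\phi)$, where $a_i$ is $x_i^T\theta/\sqrt n$ clipped to $[-\tau,\tau]$. These are densities for large $n$.

Apply $n^{-1/2}\nabla_\beta-s\nabla_\theta$ to the log joint density, holding the data fixed. When $k=1$, the variable $\theta$ is omitted. The result is
$$\Xi=\frac1{\sqrt n}\sum_{i=1}^nx_i\left\{\psi(\epsilon_i)-\frac{a_i\phi'(\epsilon_i)+s\phi(\epsilon_i)1\{|x_i^T\theta|<\tau\sqrt n\}}{1+a_i\phi(\epsilon_i)}\right\}-\frac\beta{\sqrt n}+\frac\theta k.$$
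Given $\beta$, $\theta$ and the covariates, the terms in braces are independent and centered. The clipping event has probability at most $\omega p/(n\tau^2)\to0$. By (1.2) and Jensen's inequality, $\|x\|^2/p$ is bounded in $L^{q/2}$. Therefore
$$\frac{\tilde{\mathbb E}\|\Xi\|^2}p=E(\psi-s\phi)^2+\frac\omega{k^2}+o(1)\le\frac{1+\alpha/2}k+o(1).$$

Let $\Pi$ be the projection onto the ball of radius $R$. It is bounded and Lipschitz. Its divergence is nonnegative and equals $p$ inside the ball. Since $b$ is a function of the data, integration by parts in $(\beta,\theta)$ gives
$$p\,\tilde{\mathbb P}(\|W\|<R)\le\tilde{\mathbb E}(\operatorname{div}\Pi)(W)=\tilde{\mathbb E}\{\Pi(W)^T\Xi\}\le R\,(\tilde{\mathbb E}\|\Xi\|^2)^{1/2}.$$
Consequently, for large $n$,
$$\tilde{\mathbb P}(\|W\|\ge R)\ge\alpha/5. \tag{A.14}$$
If $k=1$, then $\tilde{\mathbb P}$ is the original model with a prior on $\beta$, and (A.14) suffices because $\delta\to0$.

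Suppose $k>1$, and put $U=n^{-1/2}\sum_ix_i\phi(\epsilon_i)$. Let $\mathbb P$ be the original model with the same prior on $\beta$, extended by drawing $\theta$ from $N(sU,s\,\mathrm{Id})$. Then
$$\log\frac{d\tilde{\mathbb P}}{d\mathbb P}=\sum_{i=1}^n\log\{1+a_i\phi(\epsilon_i)\}-\frac{\|\theta\|^2}{2\omega}+\frac{\|\theta-sU\|^2}{2s}-\frac p2\log k. \tag{A.15}$$
We bound these terms under $\tilde{\mathbb P}$. First, $\|\theta\|^2=\omega p+o_p(p)$. Given $\theta$, the sum in (A.15) has mean at most $(1+o(1))\|\theta\|^2/2$ and variance $O(\|\theta\|^2)$.

Next, $\tau\sqrt n/\|\theta\|\to\infty$ in probability. Isotropy and (1.2) therefore give
$$\|\tilde{\mathbb E}(U\mid\theta)-\theta\|=o_p(\sqrt p).$$
Write $U-\tilde{\mathbb E}(U\mid\theta)=n^{-1/2}\sum_i\xi_i$. Given $\theta$, the $\xi_i$ are i.i.d. and centered, with covariance at most $(1+o(1))\mathrm{Id}$, and $\|\xi_i\|^2/p$ is bounded in $L^{q/2}$. In $\|n^{-1/2}\sum_i\xi_i\|^2$, the diagonal terms sum to at most $p+o_p(p)$ by the weak law of large numbers. The off-diagonal sum is centered, with variance $O(p)$. Also $n^{-1/2}\sum_i\theta^T\xi_i=O_p(\sqrt p)$. Hence
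$$\|\theta-sU\|^2\le(1-s)^2\omega p+s^2p+o_p(p)=sp+o_p(p).$$
It follows that (A.15) is at most $\frac p2(\omega-\log k)+o_p(p)=T_p(kp)+o_p(p)$. Together with (A.14), this gives
$$\mathbb P(\|W\|\ge R)\ge\frac\alpha6\exp\{-T_p(kp)-o(p)\}.$$
The right side eventually exceeds $\delta=e^{-T_p(z_\delta)}$, because $k<k_0$ and $p\to\infty$. Letting $\alpha\downarrow0$ and $k\uparrow k_0$ completes the proof. □

## References

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* 22:229–252.

Beran, R. (1978). An efficient and robust adaptive estimator of location. *Ann. Statist.* 6:292–313.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10:647–671.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334:495–500.

Chernozhukov, V., Chetverikov, D., Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42:1564–1597.

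Dembo, A., Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. 2nd ed. New York: Springer.

Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44:2695–2725.

El Hanchi, A., Maddison, C. J., Erdogdu, M. A. (2024). Minimax linear regression under the quantile risk. *Proc. 37th Conf. Learning Theory*.

Feng, O. Y., Kao, Y.-C., Xu, M., Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gill, R. D., Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79.

Gupta, S., Lee, J. C. H., Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proc. 36th Conf. Learning Theory*.

Hsu, D., Kakade, S. M., Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17(52):1–6.

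Huber, P. J., Ronchetti, E. M. (2009). *Robust Statistics*. 2nd ed. Hoboken: Wiley.

Kallenberg, W. C. M. (1983). On moderate deviation theory in estimation. *Ann. Statist.* 11:498–504.

Kalton, N. J. (1978). The three space problem for locally bounded F-spaces. *Compositio Math.* 37:243–276.

Linton, O., Xiao, Z. (2001). Second-order approximation for adaptive regression estimators. *Econometric Theory* 17:984–1024.

Lugosi, G., Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19:1145–1190.

Lugosi, G., Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49:393–410.

Manski, C. F. (1983). Closest empirical distribution estimation. *Econometrica* 51:305–319.

Puhalskii, A., Spokoiny, V. (1998). On large-deviation efficiency in statistical inference. *Bernoulli* 4:203–272.

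Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3:267–284.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wang, Q., Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Yao, W., Zhao, Z. (2013). Kernel density-based linear regression estimate. *Commun. Statist. Theory Methods* 42:4499–4512.
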